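# Online Label Shift with Bounded Memory: Minimax Regret for Retraining and for Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised online label shift with limited memory. Baby et al. (2023) obtained optimal dynamic regret without convexity by storing the whole stream, and asked what can be achieved with less. Consider $K$ recurring classes, a hypothesis class of log-size $d$, $T$ rounds, total drift $V$, and as many bits of memory as $m$ examples occupy. For learners that output a member of the class, we prove that the minimax regret per round is, up to logarithmic factors,

$$
\Big(\frac{KV}{T}\Big)^{1/3}+\sqrt{\frac dm}+\min\Big\{\sqrt{\frac{dV}{T}},\ \sqrt{\frac{Kd}{m}}\Big\}.
$$

For unrestricted learners, the last $m$ becomes $\sqrt{mT}$. This second rate is always a lower bound. When $d$ is large, it is attained up to a subpolynomial factor by reweighting learned class scores. Under fast drift, retraining therefore needs a full training set for every class, however long the stream is. Reweighting can exchange that memory for time. Our lower bounds allow arbitrary encodings of the past.

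## 1 Introduction

Under label shift, the class proportions $q_t$ change while the class-conditional distributions stay fixed. Wu et al. (2021) and Bai et al. (2022) studied the online problem through convex optimization. Baby et al. (2023) removed convexity. In the supervised setting, they retrain by weighted empirical risk minimization (ERM) and obtain dynamic regret $\tilde O(T^{2/3}V^{1/3}+\sqrt{T\log|\mathcal H|})$, treating the number of classes and the smallest class probability as constants.

In this bound the cost of drift does not grow with the hypothesis class. The reason is that old examples stay useful, and their algorithm keeps all of them. They leave open what can be guaranteed with less storage.

There are two possible reasons to need memory. Learning a single distribution may require holding many examples at once, as recent lower bounds for noisy parity show (Appendix B). Label shift adds a second reason: the learner must be ready for class mixtures that last too briefly to train on. We determine the cost of this second requirement. To describe the results, fix a target regret per round $\varepsilon$ with $(KV/T)^{1/3}\ll\varepsilon\ll\sqrt{dV/T}$. Let $n=d/\varepsilon^2$ be the usual size of a training set.

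- **Retraining.** A learner that outputs members of $\mathcal H$ needs the memory of about $Kn$ examples, at every horizon. Weighted ERM with periodic restarts is minimax optimal among these learners, up to logarithms (Section 3).
- **Reweighting.** For large $d$, a learner that reweights stored class scores succeeds once $m\gtrsim n$ and $mT\gtrsim(Kn)^2$. On a long stream, one training set's worth of memory serves all $K$ classes (Section 4).
- **A matching time–memory lower bound.** Both conditions are necessary for every learner. At the earliest horizon that allows regret $\varepsilon$, namely $T\approx Kn$, the memory must be proportional to the size of the whole stream (Theorem 5).

**Notes on technical novelties.** The reweighting algorithm tests a few classes at a time against $\mathcal H$. Correcting one class disturbs the others, so the tests must be repeated many times. We keep the total squared movement of each score logarithmic, and test only its movement since an earlier test. Most tests then need very small buffers. For the general lower bound, we show that a state carrying little information about past examples has nearly the same posterior as a mixture of small replay buffers. This condition is additive over independent streams, which gives the trade-off across classes.

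## 2 Problem Setup

Let $\mathcal X=\{0,1\}^b$. The learner knows a finite class $\mathcal H$ of maps $\mathcal X\to[K]$ with $\ln|\mathcal H|\le d$. An environment consists of distributions $P_1,\dots,P_K$ on $\mathcal X$ and label marginals $q_1,\dots,q_T$. These are unknown, fixed in advance, and satisfy $\sum_{t\ge2}\|q_t-q_{t-1}\|_1\le V$.

In round $t$ the learner chooses $f_t:\mathcal X\to[K]$. It then sees a fresh example with $y_t\sim q_t$ and $x_t\sim P_{y_t}$. The dynamic regret under the 0-1 loss is

$$
R_T=\sum_{t=1}^T\Big(\max_{h\in\mathcal H}\operatorname{acc}_{q_t}(h)-\operatorname{acc}_{q_t}(f_t)\Big),
\qquad
\operatorname{acc}_q(f)=\sum_kq(k)P_k(f=k).
$$

**Definition (bounded memory).** A learner has *memory $m$* if it keeps at most $mb$ bits between rounds. Its classifier is an arbitrary function of this state, and its next state is an arbitrary function of the state and the new example. Both may depend on $t$ and on a read-only random seed. The learner is *proper* if $f_t\in\mathcal H$ always.

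Properness is the requirement in the supervised setting of Baby et al. (2023).

**Assumption 1.** The integers $K,b,d,m,T$ satisfy $2\le K\le\min(b,d)$, $d\le m\le T$, $b\le T$, and $\min(b,d)\ge C_0\ln^2T$ for a large absolute constant $C_0$. Also $0\le V\le2T$.

**Assumption 2 (recurring classes).** $q_t(k)\ge1/(2K)$ for all $t$ and $k$.

Assumption 1 holds throughout. Assumption 2 is the minimum-probability condition of Baby et al. with a specific constant. It leaves half of the label mass free to move arbitrarily.

Define

$$
r_{\rm any}=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E R_T/T,
$$

over learners with memory $m$ and environments satisfying Assumption 2. Define $r_{\rm prop}$ likewise for proper learners. Tildes hide powers of $\ln T$, and $c,C$ denote absolute constants. Put

$$
\rho(u)=\min\bigg\{1,\ \Big(\frac{KV}{T}\Big)^{1/3}+\sqrt{\frac dm}+\min\Big\{\sqrt{\frac{dV}T},\sqrt{\frac{Kd}{u}}\Big\}\bigg\}.
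$$

**Theorem 1 (minimax rates).** We have $r_{\rm prop}=\tilde\Theta(\rho(m))$ and $r_{\rm any}=\Omega(\rho(\sqrt{mT}))$. If $\rho(\sqrt{mT})\ge\sqrt K\,d^{-1/12}$, and in particular if $Km\le d^{7/6}$, then also

$$
r_{\rm any}\le e^{O(\sqrt{\ln(2m/d)})}\,\tilde O\big(\rho(\sqrt{mT})\big).
$$

The upper bounds require no knowledge of $V$.

Theorem 1 follows from Theorems 2–5. Our algorithms use $O(mb)$ bits, and replacing $m$ by a constant fraction of itself changes only constants. Both algorithms use an estimate $\hat q_t$, the empirical distribution of a window of recent labels. Appendix C.1 shows how to choose the window online and how to combine the two algorithms.

## 3 Proper Learners

### 3.1 Proposed algorithm and performance guarantees

> **Algorithm 1 (restarted weighted ERM).** Store every example, and empty the buffer every $m$ rounds. Let $\hat a_k(h)$ be the accuracy of $h$ on the stored examples of class $k$, or zero if there are none. Play
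> $$f_t\in\arg\max_{h\in\mathcal H}\sum_k\hat q_t(k)\hat a_k(h).$$

**Theorem 2.** Algorithm 1 has $\mathbb ER_T/T=O(\rho(m)\sqrt{\ln T})$. This holds without Assumption 2.

The proof shows that the effective number of classes between two restarts is $\sum_k\max_tq_t(k)$. This is at most $K$, and at most one plus the drift in that interval.

Discarding everything at each restart may seem wasteful. The next theorem shows that, in the worst case, no summary of the discarded data helps a proper learner.

**Theorem 3.**

$$
r_{\rm prop}\ge\frac{c}{\ln^{3/2}T}\,\min\Big\{1,\sqrt{\frac{dV}T},\sqrt{\frac{Kd}m}\Big\}.
$$

**Remark.** The state may hold trained models, gradients or synthetic examples. In the hard instance there are too many possible mixtures to keep a model for each. A state that serves most of them must encode the examples themselves.

## 4 Unrestricted Learners

Given scores $p=(p_1,\dots,p_K)$ with $p_k:\mathcal X\to[0,1]$, define the reweighted classifier

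$$
a_{p,q}(x)=\arg\max_k\ q(k)p_k(x),
$$

with ties going to the smallest index. Let $\mu[\phi]=\sum_l\mathbb E_{x\sim P_l}\phi(x,l)$ and $e_k(x,y)=\mathbf 1\{y=k\}$. Let $\mathcal Q$ be the set of empirical distributions of at most $T$ labels. Define

$$
\operatorname{err}_k(p_k)=\max_{h\in\mathcal H}\big|\mu[(e_k-p_k)\mathbf 1\{h=k\}]\big|,
\qquad
\operatorname{cal}_k(p)=\max_{q\in\mathcal Q}\big|\mu[(e_k-p_k)\mathbf 1\{a_{p,q}=k\}]\big|.
$$

Pointwise, $\sum_kq(k)p_k(\mathbf 1\{h=k\}-\mathbf 1\{a_{p,q}=k\})\le0$. Hence, for $q\in\mathcal Q$,

$$
\max_{h\in\mathcal H}\operatorname{acc}_q(h)-\operatorname{acc}_q(a_{p,q})\le\sum_kq(k)\big(\operatorname{err}_k(p_k)+\operatorname{cal}_k(p)\big).\tag{1}
$$

This is the loss outcome indistinguishability argument of Gopalan et al. (2023), applied class by class. Our task is to make both errors small while holding examples for only a few classes at a time.

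### 4.1 Proposed algorithm and performance guarantees

Fix an integer $L\ge1$, and set $A=2^L$ and $N=A^L$. We use three operations.

**Sweep.** Wait $\lceil6K\ln T\rceil$ rounds and process the first example of each class as it arrives. Under Assumption 2, this yields one independent draw from each $P_l$ with high probability.

**Refit.** Class $k$ keeps a growing list of features $f_1,\dots,f_r:\mathcal X\to\{-1,0,1\}$. Its score is $p_k=e^\theta/(1+e^\theta)$, where

$$
\theta=-\ln K+\sum_{i\le r}\lambda_if_i,\qquad\lambda\in[-1,1]^r.
$$

A refit chooses $\lambda$ to minimize $J(\theta)=\mu[\ln(1+e^\theta)-e_k\theta]$ to within $1/N$. It needs only the labels and feature values from fresh sweeps. All past coefficient vectors are kept.

**Audit.** An audit of class $k$ has a length $S$ and a reference function $\bar p$, called its anchor. It runs $S$ blocks of $d$ sweeps. Let $p^{(s)}$ be the score of class $k$ in sweep $s$, and put $\kappa_s=(\bar p+p^{(s)})/2$. Keep each example $z$ of that sweep with probability $\kappa_s(z)$, and define

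$$
g_s(f)=\sum_{z\text{ kept in sweep }s}f(z)\,\frac{\bar p(z)-p^{(s)}(z)}{\kappa_s(z)},
\qquad
f\in\mathcal F=\{\pm\mathbf 1\{h=k\}:h\in\mathcal H\}.
$$

Run AdaHedge on these payoffs, and let $\pi_s$ be its distribution over $\mathcal F$ before sweep $s$. After each block, choose a sweep $s$ of that block uniformly, append a feature drawn from $\pi_s$, and refit. At the end, discard the examples and return the average of the $S$ scores used in the blocks.

> **Algorithm 2 (nested audits).** Traverse the complete $A$-ary tree of depth $L$ in depth-first order.
>
> 1. On entering an internal node at depth $i$, run an audit of length $N/A^i$ for every class. The anchor is that class's output at the parent, or $e_k$ at the root. Serve the classes in groups as large as the memory permits.
> 2. At a leaf, record the current scores $p$. For each $k$, use fresh sweeps to find a $q$ attaining $\operatorname{cal}_k(p)$ to within $1/N$. Append the feature $\mathbf 1\{a_{p,q}=k\}$ to class $k$ and refit.
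> 3. To predict in round $t$, draw one of the $N$ recorded score vectors uniformly and play $a_{p,\hat q_t}$.
>
> Online, train afresh in each period $[2^i,2^{i+1})$, with $L$ as in Appendix D.1. Deploy the result in the next period.

**Theorem 4.** Under Assumption 2, Algorithm 2 satisfies

$$
\frac{\mathbb ER_T}{T}\le O\Big(\Big(\frac{KV}T\Big)^{1/3}\Big)+e^{O(\sqrt{\ln(2m/d)})}\,\tilde O\bigg(\sqrt{\frac dm}+\sqrt{\frac{Kd}{\sqrt{mT}}}+\frac{\sqrt K}{d^{1/12}}\bigg).
$$

The last term pays for the refits and the searches over $q$. The other terms are unavoidable.

**Theorem 5.** $r_{\rm any}\ge c\,\rho(\sqrt{mT})$.

**Remark.** The geometric mean has a simple reading. Collecting $n$ examples of a class takes about $Kn$ rounds, and the memory can serve $m/n$ classes at once. Visiting every class once thus takes $(Kn)^2/m$ rounds. Theorem 5 says that no encoding beats this schedule. Theorem 4 says that little more time suffices to be ready for every mixture of the classes.

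## 5 Conclusion

We determined how storage limits dynamic regret under supervised label shift. Among proper learners, a plain replay buffer is optimal up to logarithms. Reweighting learned scores can save up to a factor of about $K$ in memory, at a cost in time that is nearly optimal for large models. The unrestricted rate remains open when classes can disappear for long periods.

# Appendix

## A Limitations

The rates are worst-case over finite classes, and the hard classes are random. Structured classes can need much less memory. We do not bound computation within a round. In particular, Algorithm 2 uses exponential weights over $\mathcal H$.

For unrestricted learners, our bounds match only up to a subpolynomial factor and under the condition in Theorem 1. We have not optimized its exponent. The regime described in the introduction already forces $d\gg K/\varepsilon$, but our condition asks for a higher power of $K/\varepsilon$.

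## B Related work

**Learning under drift.** The tracking term $(KV/T)^{1/3}$ follows from the arguments of Barve and Long (1997) and Besbes et al. (2015). Algorithm 1 is a variant of the weighted ERM of Baby et al. (2023).

**Memory for one distribution.** Raz (2016) proved that parity learning needs quadratic memory or exponentially many samples. Garg et al. (2021) proved a bound of $\Omega(d^2/\varepsilon)$ bits with noisy labels, and conjectured $\Omega(d^2/\varepsilon^2)$. The conjecture is proved in arXiv:2612.49123. We therefore do not claim the stationary term $\sqrt{d/m}$ as new, although Lemma 9 gives a self-contained proof for our classes. Stationary bounds of this kind do not give the dependence on $K$.

**Many tasks.** Brown et al. (2022) proved bounds of the form $\tilde\Omega(b\kappa^2/T)$ for learning models with $\kappa$-bit descriptions. This is the closest precedent for the product $mT$ in Theorem 5. Our bound also has the sharp dependence $\varepsilon^{-4}$ on accuracy, and Theorem 4 nearly matches it for every class.

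Chen et al. (2022) proved that realizable continual learning needs memory linear in the number of tasks. They also showed that several passes help improper learners much more than proper ones. Their goal is one predictor for all tasks. Ours is to compete with a different agnostic optimum for each mixture.

**Tools.** Inequality (1) comes from omniprediction and decision calibration (Gopalan et al., 2022, 2023; Zhao et al., 2021). Refitting all coefficients follows totally corrective boosting (Warmuth et al., 2006). Anchors are borrowed from variance reduction (Johnson and Zhang, 2013; Zhou et al., 2018). The decomposition in Lemma 9 is that of Göös et al. (2016).

## C Omitted proofs from Section 3

Notation introduced in a proof is local to it. Assumption 1 lets us take $T$ larger than any fixed constant.

Both lower bounds use $\ell_0=\min\{T,\lceil T/V\rceil\}$, with $\ell_0=T$ if $V=0$. Suppose the marginal is constant on segments of length at least $\ell_0$, except for a shorter last one, and each change has size at most one. Then the drift is at most $V$. Also $\sqrt{d/\ell_0}\ge c\min\{1,\sqrt{dV/T}\}$.

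### C.1 Tracking the marginal

Cut time into intervals of length $w$. Let $\hat q_t$ be the empirical distribution of the labels from the start of the previous interval through round $t-1$. In the first interval, use all past labels, and let $\hat q_1$ be uniform.

**Lemma 6.** For some power of two $w\le T$,

$$
\sum_t\mathbb E\|\hat q_t-q_t\|_1=O\big(K^{1/3}T^{2/3}V^{1/3}+\sqrt{KT}\big).
$$

*Proof.* For $t\ge2$, the expected sampling error is at most $\sqrt{K/\min(t-1,w)}$. The bias is at most the drift in the last $2w$ rounds. The sum is therefore at most $2+2\sqrt{KT}+T\sqrt{K/w}+2wV$. Take $w$ within a constant factor of $\min\{T,K^{1/3}(T/V)^{2/3}\}$. ∎

Run one prediction rule for each dyadic $w$, sharing the buffer and the scores. In each round, sample a rule by exponential weights on their mistakes. This preserves properness, uses $O(K\ln^2T)$ bits, and adds $O(\sqrt{T\ln\ln T})$ expected regret. The same device combines Algorithms 1 and 2. This extra regret and the term $\sqrt{KT}$ are both $O(T\sqrt{d/m})$.

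### C.2 Proof of Theorem 2

The regret in round $t$ is at most $2\|\hat q_t-q_t\|_1+2W_t$, where

$$
W_t=\max_h\Big|\sum_kq_t(k)\big(\hat a_k(h)-P_k(h=k)\big)\Big|.
$$

Let $n_{t,k}$ count the stored examples of class $k$. Conditional on the labels, Hoeffding's maximal inequality gives

$$
\mathbb E[W_t\mid\text{labels}]\le\sqrt{d\sum_{k:n_{t,k}>0}\frac{q_t(k)^2}{n_{t,k}}}+\sum_{k:n_{t,k}=0}q_t(k).
$$

Consider an interval between restarts, with drift $V'$. The last term sums to at most $K$ in expectation, since it counts first appearances of classes.

Put $\nu_{t,k}=\mathbb En_{t,k}$. Then

$$
\mathbb E\frac1{1+n_{t,k}}=\int_0^1\mathbb Eu^{n_{t,k}}\,du\le\int_0^1e^{-\nu_{t,k}(1-u)}\,du\le\frac2{1+\nu_{t,k}}.
$$

Since $\nu_{t+1,k}=\nu_{t,k}+q_t(k)$ within the interval,

$$
\sum_{t,k}q_t(k)^2\,\mathbb E\frac{\mathbf 1\{n_{t,k}>0\}}{n_{t,k}}
\le8\sum_{t,k}\frac{q_t(k)^2}{1+\nu_{t,k}+q_t(k)}
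\le8\ln(1+m)\sum_k\max_tq_t(k).
$$

The last sum is at most $\min\{K,1+V'\}$. By Cauchy–Schwarz, the interval contributes at most

$$
K+\sqrt{8dm\ln(1+m)\min\{K,1+V'\}}
$$

to $\sum_t\mathbb EW_t$. There are at most $2T/m$ intervals, with total drift at most $V$. A second use of Cauchy–Schwarz, the bound $K/m\le\sqrt{d/m}$, and Lemma 6 finish the proof. ∎

### C.3 Proof of Theorem 3

Let $j=\lceil20\log_2T\rceil$. If $K<4j$, the claim follows from the term $\sqrt{d/m}$ in Theorem 5. Otherwise, for a large constant $C_1$, set

$$
K'=\lfloor(K-1)/j\rfloor\ge\max\{2,K/(2j)\},
\qquad
n=\lceil C_1\max\{\ell_0,\,m/K,\,j^2d\}\rceil.
$$

We draw the hypothesis class and the environment at random. The learner may depend on the hypothesis class.

**Construction.** Form $j$ disjoint groups of $K'$ labels, and call one unused label $0$. Partition $\mathcal X$ into sets $\mathcal X_0,\dots,\mathcal X_j$, each of size at least $2^{3b/4}$. Unused labels have a point mass in $\mathcal X_0$. For a label $k$ in group $g$, let $P_k$ be uniform on $n$ points drawn independently and uniformly from $\mathcal X_g$.

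A *query* $I$ selects one label from each group. Its marginal is

$$
q_I(k)=\frac1{2K}+\frac{\mathbf 1\{k\in I\}}{2j}.
$$

Draw an independent uniform query every $\ell_0$ rounds. This respects the drift budget and Assumption 2.

For each $I$, draw $2^{\lfloor d/2\rfloor}$ independent random functions $\mathcal X\to\{\pm1\}$. Let $\Xi_I$ contain them and their negatives. Each $\xi\in\Xi_I$ defines a hypothesis. On $\mathcal X_g$ with $g\ge1$, it predicts the label that $I$ selects from group $g$ if $\xi=1$, and $0$ otherwise. On $\mathcal X_0$ it predicts a label from group 1. Let $\mathcal H$ be the union of these families. Assumption 1 gives $\ln|\mathcal H|\le d$.

With $w=1/(2K)+1/(2j)$, this hypothesis has accuracy

$$
\frac{wj}2+\frac w{2n}\sum_{k\in I}\ \sum_{x\text{ a point of class }k}\xi(x)\tag{2}
$$

under $q_I$.

With probability $1-O(1/T)$, the points of each class are distinct and $P_k(h=k)\le\frac12+\frac1{4j}$ for all $h$ and $k$. Indeed, given distinctness, Hoeffding's inequality bounds the failure probability by $Ke^de^{-n/(8j^2)}$. On this event, a hypothesis from the family of a different query has $q_I$-accuracy at most

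$$
\Big(wj-\frac1{2j}\Big)\Big(\frac12+\frac1{4j}\Big)\le\frac{wj}2.
$$

We may therefore treat such an answer as $\xi=0$ in (2).

**A uniform property of the class.** Let $s=4T^3$. Consider collections $\mathcal C=(C_k)$, where $C_k$ is a set of at most $s$ points in the region of label $k$. Define

$$
\Psi(\mathcal C)=\operatorname{avg}_I\max_{\xi\in\Xi_I}\sum_{k\in I}\sum_{x\in C_k}\xi(x).
$$

This is an average of at least $T^{20}$ independent variables in $[0,js]$. There are at most $(2^b+1)^{Ks}$ collections. By Hoeffding's inequality, with probability $1-O(1/T)$ every $\Psi(\mathcal C)$ is within $1/K$ of its mean.

The standard upper and lower bounds for the maximum of independent sums of signs then give

$$
\Psi(\mathcal C)\le\operatorname{avg}_I\sqrt{d\sum_{k\in I}|C_k|}+\frac1K\quad\text{for every }\mathcal C,\tag{3}
$$

$$
\Psi(\mathcal C)\ge c_1\sqrt{djn}\quad\text{if every }|C_k|=n.\tag{4}
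$$

Take any answer table $I\mapsto\xi_I\in\Xi_I\cup\{0\}$. Call a point $x$ in the region of $k$ *heavy for $k$* if $\operatorname{avg}_{I\ni k}\xi_I(x)>1/T$. Fewer than $s$ points are heavy for $k$. Otherwise, applying (3) to $s$ of them, with all other sets empty, would give $s/T\le\sqrt{ds}+1$, which is false.

**A small state knows few points.** Fix a round $t$. For its segment, draw in advance a label sequence for each possible query. Also draw, for each class, $\ell_0$ uniform indices in $[n]$, to be used on its successive appearances. Call the points at these indices *revealed*.

Condition on $\mathcal H$, the seed, these draws and the revealed points. Each possible state at the start of the segment now determines an answer table for round $t$. The unrevealed points are still independent and uniform. The probability that some state has at least $4m$ heavy unrevealed points is at most

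$$
2^{mb}\big(Kns\,2^{-3b/4}\big)^{4m}\le2^{-mb}.
$$

Assume that none of the failures above occurs. For the actual state, let $\mathcal C$ consist of the class points that are revealed or heavy. Then

$$
\operatorname{avg}_I\sum_{k\in I}|C_k|\le j(\ell_0+8m/K).
$$

Apply (3) to these points and the definition of heaviness to the others. Averaged over $I$, the learner's double sum in (2) is at most

$$
\sqrt{dj(\ell_0+8m/K)}+1+jn/T\le\tfrac12c_1\sqrt{djn}
$$

for large $C_1$.

The actual query is uniform and independent of the class points and this table. Comparing with (4), the expected regret in round $t$ on this event is at least $c\sqrt{d/(jn)}$. A proper learner's regret is never negative, so the failure events change only the constant. Summing over $t$ and substituting $n$ proves the theorem. ∎

## D Omitted proofs from Section 4

### D.1 Proof of Theorem 4

We first analyze an ideal run. In it, sweeps always succeed, buffers have no cap, and any inaccurate refit or search is replaced by an accurate one.

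Fix a class $k$ and drop its subscript from scores and from $\operatorname{err}$. Let $J_r^*$ be the minimum of $J$ over the first $r$ features. Put

$$
\beta=3+\ln K,\qquad D(p,p')=\mu\Big[\frac{2(p-p')^2}{p+p'}\Big].
$$

**Lemma 7.** The sequence $J_r^*$ is nonincreasing and lies in $[0,\beta]$. If $p$ and $p'$ are the scores fitted with $r\le r'$ features, then

1. $\mu[p]\le\beta$;
2. $\mu[(e_k-p)f_{r+1}]^2\le6\beta\,(J_r^*-J_{r+1}^*+1/N)$;
3. $D(p,p')\le4\,(J_r^*-J_{r'}^*+2/N)$.

*Proof.* The feasible sets are nested, $J\ge0$, and $J_0^*=K\ln(1+1/K)+\ln K\le1+\ln K$. Since $\ln(1+e^\theta)\ge p$, we have $J(\theta)\ge\mu[(1-e_k)p]\ge\mu[p]-1$. This gives the first claim.

For the second, let $\gamma=\mu[(e_k-p)f_{r+1}]$. The function $\eta\mapsto J(\theta+\eta f_{r+1})$ has derivative $-\gamma$ at zero and second derivative at most $e\beta$ on $[-1,1]$. The point $\eta=\gamma/(e\beta)$ lies in this interval and lowers $J$ by at least $\gamma^2/(2e\beta)$.

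For the third, direct calculation gives

$$
J(\theta)+J(\theta')-2J\Big(\frac{\theta+\theta'}2\Big)
=-2\mu\Big[\ln\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)\Big]
\ge\mu\big[(\sqrt p-\sqrt{p'})^2\big].
$$

The right side is at least $D(p,p')/4$. The midpoint is feasible with $r'$ features, so its loss is at least $J^*_{r'}$. ∎

**Lemma 8.** For every $k$, the expected average of $\operatorname{err}_k+\operatorname{cal}_k$ over the leaves is $O(2^L\beta\sqrt{A/N})$.

*Proof.* We use the following guarantee of AdaHedge (de Rooij et al., 2014; Orabona, 2019). For any sequence of real payoff vectors on $M\ge2$ experts,

$$
\max_f\sum_sg_s(f)-\sum_s\langle\pi_s,g_s\rangle\le C\sqrt{\ln M\sum_s\|g_s\|_\infty^2}.\tag{5}
$$

Consider an audit of length $S$ at a node $v$, with anchor $\bar p$ and output $\bar p_v$. The conditional mean of $g_s(f)$ is $\bar g_s(f)=\mu[(\bar p-p^{(s)})f]$. Bound $\|g_s\|_\infty$ by the sum of the absolute weights of the kept examples. Independence within a sweep and Cauchy–Schwarz give

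$$
\mathbb E[\|g_s\|_\infty^2\mid\text{past}]
\le\mu[|\bar p-p^{(s)}|]^2+D(\bar p,p^{(s)})
\le(1+\beta)D(\bar p,p^{(s)}).
$$

Apply (5) to $g_s$. Apply it also to an auxiliary learner with payoffs $\bar g_s-g_s$, whose expected total payoff is zero. This is the auxiliary-sequence argument of Nemirovski et al. (2009). There are $dS$ sweeps and $\ln M\le d+1$. With $D_v=\max_sD(\bar p,p^{(s)})$, we obtain

$$
\mathbb E\max_f\operatorname{avg}_s\bar g_s(f)
\le\mathbb E\operatorname{avg}_s\langle\pi_s,\bar g_s\rangle+C\sqrt{\beta\,\mathbb ED_v/S}.
$$

The definitions also give

$$
\operatorname{err}(\bar p_v)\le\operatorname{err}(\bar p)+\max_f\operatorname{avg}_s\bar g_s(f),
\qquad
\bar g_s(f)\le\operatorname{err}(\bar p)+\mu[(e_k-p^{(s)})f].
$$

The score is constant within a block, and the next feature is drawn from that block's average of the $\pi_s$. Thus Lemma 7(2) controls the last term. Let $\Delta_v$ be the decrease of $J^*$ between entering and leaving the subtree of $v$. Combining the bounds yields

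$$
\mathbb E\operatorname{err}(\bar p_v)\le2\,\mathbb E\operatorname{err}(\bar p)
+C\sqrt{\beta\Big(\frac{\mathbb E\Delta_v+\mathbb ED_v}S+\frac1N\Big)}.\tag{6}
$$

At the root, $\operatorname{err}(e_k)=0$ and $D_v\le4\beta$. At any other node, the anchor is an average of scores used within the parent's subtree. Joint convexity of $D$ and Lemma 7(3) give $D_v\le4(\Delta_{\operatorname{parent}(v)}+2/N)$.

At each depth, the $\Delta_v$ sum to at most $\beta$. Let $E_i$ be the expected error of an audit's output, averaged over the $A^i$ nodes at depth $i$. Since $S=N/A^i$, inequality (6) and Jensen's inequality give

$$
E_i\le2E_{i-1}+C\beta\sqrt{A/N},\qquad E_{-1}=0.
$$

Hence $E_{L-1}=O(2^L\beta\sqrt{A/N})$.

A score $p$ recorded at a leaf with parent $u$ satisfies

$$
\operatorname{err}(p)\le\operatorname{err}(\bar p_u)+\mu[|p-\bar p_u|]
\le\operatorname{err}(\bar p_u)+\sqrt{4\beta(\Delta_u+2/N)}.
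$$

The last term averages to $O(\beta\sqrt{A/N})$. Finally, Lemma 7(2) bounds $\operatorname{cal}_k$ at a leaf $v$ by $1/N+\sqrt{6\beta(\Delta_v+1/N)}$. This averages to $O(\beta/\sqrt N)$. ∎

**Cost of refits and searches.** Each class acquires $(L+1)N$ features in total. With $r$ features, the loss on one sweep lies in $[0,K(r+\ln K+1)]$, and $J$ is $K$-Lipschitz in $\lambda$ for the $\ell_1$ norm. Minimize the empirical loss on a grid of spacing $1/(4KrN)$. By Hoeffding's inequality and a union bound, $\tilde O(K^2N^5)$ sweeps give a correct refit with probability $1-T^{-4}$.

Since $|\mathcal Q|\le(T+1)^K$, a search over $q$ similarly needs $\tilde O(K^3N^2)$ sweeps. Both operations store only labels and feature values. These values, all past coefficients, and all selected $q$ take $\tilde O((KN)^6)$ bits in total. Suppose that $(KN)^6\ln^CT\le d$. Then each operation takes at most $d$ sweeps, and this storage takes at most $d$ bits.

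**Cost of audits.** The expected number of examples that one class keeps in a sweep is at most $\beta$. By Chernoff's bound, the number is $O(\ln T)$ with probability $1-T^{-4}$. An audit thus holds $O(dN\ln T)$ examples per class. Their sweep indices and the stored scores determine all the $\pi_s$, so nothing indexed by $\mathcal H$ is kept between rounds. The features drawn from $\mathcal H$ take $O(KLNd)=O(bLNd)$ bits.

If $dN\ln^CT\le m$, everything fits in memory. The classes can then be served in $O(1+KdN\ln T/m)$ groups. Each depth needs $O(dN)$ sweeps per group. The whole run takes

$$
\tilde O\big(KdN+(KdN)^2/m\big)\quad\text{rounds}.
$$

In a period of length $t$, we may therefore use the largest $N=2^{L^2}$ not exceeding

$$
N_t=\frac1{\ln^CT}\min\Big\{\frac md,\ \frac{\min\{t,\sqrt{mt}\}}{Kd},\ \frac{d^{1/6}}K\Big\}.
$$

We have $N\ge N_t/2^{2L+1}$ and $L^2\le\log_2(m/d)$. Lemma 8 then bounds the error by

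$$
e^{O(\sqrt{\ln(2m/d)})}\,\beta/\sqrt{N_t}.\tag{7}
$$

If $N_t<2$, predict arbitrarily. The regret per round is at most one, which is also covered by (7).

**From the ideal run to regret.** By Assumption 2, the probability that some sweep misses a class is at most $KT\cdot T^{-3}$. Together with the other failure probabilities, this shows that the real and ideal runs can be coupled to agree with probability $1-O(1/T)$. In the real run, examples beyond the buffer cap are dropped. The discrepancy costs $O(1)$ expected regret.

The ideal run uses independent draws indexed by sweep and class. It is independent of the stream's label sequence, and hence of $\hat q_t$. Apply (1) with $q=\hat q_t$. Passing from $\hat q_t$ to $q_t$ costs at most $\|\hat q_t-q_t\|_1$, which Lemma 6 controls.

Finally, multiply (7) by the length $2t$ of the next period and sum over dyadic $t$. Since $\sqrt{mT}\le T$, this gives Theorem 4. ∎

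### D.2 An information bound for noisy learning

Let $U=\{0,1\}^{b-1}$. Fix an integer $n$ with $d\le n\le T^2$, and put $\varepsilon=\sqrt{d/(32n)}$. A sample is a pair $(u,\sigma)\in U\times\{\pm1\}$. Under $\mathbb P_0$, samples are independent and uniform. For $\xi:U\to\{\pm1\}$, define $\mathbb P_\xi$ by giving a sequence $Z$ the likelihood ratio

$$
\Lambda_Z(\xi)=\prod_{(u,\sigma)\in Z}(1+\varepsilon\sigma\xi(u)).
$$

Write $\langle g,\xi\rangle=\operatorname{avg}_ug(u)\xi(u)$.

A *batch learner* reads batches $Z_1,\dots,Z_{G+1}$, where $G\le T$. Their sizes are fixed, each at most $n$, with total at most $T$. Its initial state $S_0$ is constant, and $S_j$ is a finite-valued function of $(S_{j-1},Z_j)$ and fresh randomness. It outputs $g:U\to[-1,1]$ from $(S_G,Z_{G+1})$ and fresh randomness. Define

$$
\eta_j=\mathbb P_0\Big\{\frac{\mathbb P_0(S_j\mid Z_{1:j})}{\mathbb P_0(S_j)}>2^{nb/4}\Big\}.
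$$

**Lemma 9.** There is a set $\Xi$ of $\lceil e^{d/2}\rceil$ sign functions such that every batch learner satisfies

$$
\operatorname{avg}_{\xi\in\Xi}\mathbb P_\xi\{\langle g,\xi\rangle>1/2\}\le2\sum_{j=1}^G\eta_j+O(1/T).
$$

*Proof.* Let $\Gamma=e^{d/16}$ and $\bar\Lambda_Z=\min\{\Lambda_Z,\Gamma\}$. For at most $n$ samples,

$$
\mathbb E(\Lambda_Z-\bar\Lambda_Z)\le\mathbb E\Lambda_Z^2/\Gamma\le e^{-d/32}.\tag{8}
$$

This holds for fixed $\xi$ and uniform $Z$. It also holds for a uniformly random function $\xi$ and fixed $Z$ with distinct inputs $u$. In both cases $\mathbb E\Lambda_Z=1$.

For a function $\phi(\xi)$, let $\|\phi\|_{\rm all}$ be the average of $|\phi|$ over all sign functions, and $\|\phi\|_\Xi$ its average over $\Xi$. If $\phi$ depends on a state, we also average over that state under $\mathbb P_0$.

**Step 1: choosing $\Xi$.** Let $\mathcal A$ consist of zero and all products $\bar\Lambda_Z\bar\Lambda_{Z'}$ with $|Z|,|Z'|\le n$. These functions are bounded by $\Gamma^2$, and $\ln|\mathcal A|=O(nb)$. Draw the members of $\Xi$ independently and uniformly. Symmetrization, contraction and the finite-class maximal inequality give

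$$
\mathbb E\sup_{\phi\in\operatorname{conv}\mathcal A-\operatorname{conv}\mathcal A}
\big|\|\phi\|_\Xi-\|\phi\|_{\rm all}\big|
\le C\Gamma^2\sqrt{nb/|\Xi|}=O(T^{-2}).\tag{9}
$$

By Hoeffding's inequality, all pairwise correlations in $\Xi$ are at most $1/16$ with high probability. Fix a $\Xi$ with this property for which the supremum in (9) is $O(T^{-2})$.

Any $g$ has correlation above $1/2$ with at most five members of $\Xi$. Indeed, $r$ such members give $r/2<\sqrt{r+r^2/16}$ by Cauchy–Schwarz.

**Step 2: approximation by buffers.** The likelihood ratio of the state $S_j$ is

$$
F_j=\mathbb E_0[\Lambda_{Z_{1:j}}\mid S_j].
$$

We construct $B_j\in\operatorname{conv}\mathcal A$, depending on $S_j$, such that

$$
\|F_j-B_j\|_{\rm all}\le\eta_j+O(T^{-2}).\tag{10}
$$

Fix a value of $S_j$ and work with the conditional null distribution of $Z=Z_{1:j}$. Set aside sequences with repeated inputs, and those in the event defining $\eta_j$. Let $W$ be the remaining set.

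While $\mathbb P(W)\ge2^{-nb/4}$, choose a largest coordinate set $I$ for which some assignment satisfies

$$
\mathbb P(Z_I=z_I\mid W)\ge2^{-b|I|/2}.
$$

The empty set qualifies. Make $W\cap\{Z_I=z_I\}$ a cell and remove it from $W$.

The displayed probability is at most $2^{nb/2-b|I|}$, so $|I|\le n$. By maximality, within the cell every assignment to $r$ further coordinates has probability at most $2^{-br/2}$.

Let $Y,Y'$ be independent draws of the coordinates outside $I$, conditional on the cell. Suppose they have $r$ inputs in common. Then $\mathbb E_\xi\Lambda_Y\Lambda_{Y'}\le2^r$. Counting the subsets of common inputs gives

$$
\mathbb E2^r\le(1+2T2^{-b/2})^T=1+O(T^{-4}).
$$

Thus $\mathbb E[\Lambda_Y\mid\text{cell}]$, as a function of uniform $\xi$, has mean one and variance $O(T^{-4})$. It is independent of $\Lambda_{z_I}$, because it involves none of the inputs in $z_I$. By (8), $\mathbb E[\Lambda_Z\mid\text{cell}]$ is therefore within $O(T^{-2})$ of $\bar\Lambda_{z_I}$ in $\|\cdot\|_{\rm all}$.

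Define $B_j=\sum_{\text{cells}}\mathbb P(\text{cell})\,\bar\Lambda_{z_I}$. It remains to bound the contribution of sequences outside the cells. Those with distinct inputs have $\|\Lambda_Z\|_{\rm all}=1$, so they contribute at most $\eta_j+2^{-nb/4}$. Those with repeated inputs contribute at most $T^2/|U|$, since inputs are uniform under every $\mathbb P_\xi$. This proves (10).

Also $0\le B_j\le\Gamma$ and $\|B_j\|_{\rm all}\le1$. By (9), $\|B_j\|_\Xi\le2$.

**Step 3: transfer to $\Xi$.** Inequality (9) does not apply to $F_j$. We apply it instead to the error in one step of the Bayes recursion. Put $F_0=B_0=1$, $\eta_0=0$, and

$$
\phi_j=B_j-\mathbb E_0[B_{j-1}\bar\Lambda_{Z_j}\mid S_j].
$$

The Markov property gives $F_j=\mathbb E_0[F_{j-1}\Lambda_{Z_j}\mid S_j]$. Hence

$$
F_j-B_j+\phi_j
=\mathbb E_0\big[(F_{j-1}-B_{j-1})\Lambda_{Z_j}+B_{j-1}(\Lambda_{Z_j}-\bar\Lambda_{Z_j})\mid S_j\big].
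$$

Under the null, $Z_j$ is independent of $S_{j-1}$. By (8), the right side has norm at most $\|F_{j-1}-B_{j-1}\|+O(T^{-2})$ in either norm.

Using the first norm and (10), we get

$$
\|\phi_j\|_{\rm all}\le\eta_j+\eta_{j-1}+O(T^{-2}).
$$

For each state, $\phi_j$ lies in $\operatorname{conv}\mathcal A-\operatorname{conv}\mathcal A$. So the same bound holds for $\|\phi_j\|_\Xi$. Now use the identity in the second norm and sum over $j$:

$$
\|F_G-B_G\|_\Xi\le2\sum_j\eta_j+O(1/T).
$$

The success probability equals

$$
\mathbb E_0\operatorname{avg}_{\xi\in\Xi}F_G(\xi)\Lambda_{Z_{G+1}}(\xi)\,\mathbf 1\{\langle g,\xi\rangle>1/2\}.
$$

Replacing $F_G\Lambda_{Z_{G+1}}$ by $B_G\bar\Lambda_{Z_{G+1}}$ costs at most $2\sum_j\eta_j+O(1/T)$. What remains is at most $5\Gamma^2/|\Xi|=O(1/T)$. ∎

### D.3 Proof of Theorem 5

We prove three lower bounds. Their maximum is at least $c\rho(\sqrt{mT})$. Arrange the labels into $K'=\lfloor K/2\rfloor$ pairs $(i,y)$ with $y\in\{\pm1\}$.

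**A common instance.** Write $x=(u,s)\in U\times\{\pm1\}$, and take $n,\varepsilon,\Xi$ from Lemma 9. Pair $i$ has a secret $\xi_i\in\Xi\cup\{0\}$. Define

$$
P_{(i,y)}(u,s)=2^{-b}\big(1+\varepsilon ys\,\xi_i(u)\big).
$$

A leftover label has the uniform distribution. Let $\mathcal H$ consist of the maps $(u,s)\mapsto(i,s\xi(u))$, for all $i$ and all $\xi\in\Xi$. Then $\ln|\mathcal H|\le d$.

In each round one pair is *active*. Its two labels each have probability $w=1/4+1/(2K)$. Every other label has probability $1/(2K)$.

Since $\varepsilon\le1/3$, replacing a prediction outside the active pair by one inside it cannot lower accuracy. If pair $i$ is active, it follows that

$$
\operatorname{acc}_{q_t}(f_t)\le w\big(1+\varepsilon\langle g_t,\xi_i\rangle\big)
$$

for a function $g_t:U\to[-1,1]$ determined by $f_t$ and $i$. The best hypothesis has accuracy $w(1+\varepsilon)$ if $\xi_i\ne0$, and $w$ otherwise. So regret is nonnegative in every round. It is at least $\varepsilon/8$ whenever $\xi_i\ne0$ and $\langle g_t,\xi_i\rangle\le1/2$.

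We will divide time into phases. Condition on the labels, the seed, and all secrets except $\xi_i$. The examples of pair $i$ give samples $(u,ys)$ as in Lemma 9. The other examples act as fresh randomness. If each phase has at most $n$ examples of pair $i$, then $g_t$ is the output of a batch learner. Its states $S_j$ are the memory contents at the ends of completed phases.

**The term $\sqrt{d/m}$.** Keep pair 1 active, with a uniform secret in $\Xi$, and set the other secrets to zero. Take $n=8m$ and phases of $n$ rounds. The event defining $\eta_j$ implies $\mathbb P_0(S_j)<2^{-2mb}$. There are only $2^{mb}$ states, so $\eta_j\le2^{-mb}$. Lemma 9 gives regret $\Omega(\varepsilon)=\Omega(\sqrt{d/m})$ per round.

**The time–memory term.** For a large constant $C_1$, set

$$
\ell=\big\lceil C_1\max\{d,\ \ell_0,\ \sqrt{mT}/K\}\big\rceil,\qquad n=2\ell.
$$

Activate the pairs cyclically, for $\ell$ rounds each. This respects the drift budget. A phase is one cycle of $K'\ell$ rounds. Each pair has at most $\ell$ examples per phase in expectation. By Chernoff's bound, all pairs have at most $n$ in all phases with probability $1-O(1/T)$.

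Choose the secrets independently. Each is zero with probability $1/2$, and otherwise uniform in $\Xi$. Let $\mathcal E$ denote the labels, the seed and all secrets. Given $\mathcal E$, the sample streams $Z^1,\dots,Z^{K'}$ of the pairs are independent. Measuring information in bits, for every completed phase $j$ we have

$$
\sum_iI(S_j;Z^i_{1:j}\mid\mathcal E)\le H(S_j)\le mb.
$$

Let $I_{ij}$ be the $i$-th term conditioned further on $\xi_i=0$. That event has probability $1/2$, so $\sum_iI_{ij}\le2mb$.

Two distributions with likelihood ratio $r=dP/dQ$ satisfy

$$
\mathrm{KL}(P\|Q)\ge(a-\log_2e)\,P(r>2^a)
$$

in bits, because $r\ln r-r+1\ge0$. Let $\eta_{ij}$ be the quantity of Lemma 9 for pair $i$, averaged over the conditioning. Taking $a=nb/4$ gives $\eta_{ij}\le8I_{ij}/(nb)$. There are at most $T/(K'\ell)$ completed phases. Therefore

$$
\frac1{K'}\sum_i2\sum_j\eta_{ij}\le\frac{32\,mT}{K'^2\ell n}\le\frac18
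$$

for large $C_1$.

If no phase is completed, these sums are empty. Otherwise each pair is active in at most $2T/K'$ rounds. In both cases, Lemma 9 shows that the probability of $\langle g_t,\xi_i\rangle>1/2$, given that the active secret is nonzero, averages to at most $1/4+O(1/T)$ over time. The regret per round is thus

$$
\Omega(\varepsilon)=\Omega\Big(\min\Big\{1,\sqrt{\frac{dV}T},\sqrt{\frac{Kd}{\sqrt{mT}}}\Big\}\Big).
$$

**The tracking term.** Assume $V>0$. Put both classes of pair $i$ on one point $x_i$, with distinct points for distinct pairs. A leftover label has its own point and probability $1/K$. Let $\mathcal H$ contain the $2^{K'}$ classifiers that choose one label of pair $i$ at each $x_i$ and are correct on the leftover point. Set

$$
q_t(i,y)=\frac{1+y\sigma_i\delta}K,\qquad
\ell=\lceil K^{1/3}(T/V)^{2/3}\rceil,\qquad
\delta=c_2\min\{1,\sqrt{K/\ell}\},
$$

where $c_2$ is a small constant. Redraw the signs $\sigma_i$ independently and uniformly every $\ell$ rounds. The drift is at most $2\delta T/\ell\le V$, and Assumption 2 holds.

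Flipping one sign changes the law of a segment by KL divergence $O(\ell\delta^2/K)=O(c_2^2)$. By Pinsker's inequality, any learner misses the better label at $x_i$ with probability at least $1/4$. Each miss costs at least $2\delta/K$. Summing over pairs gives regret $\Omega(\delta)=\Omega(\min\{1,(KV/T)^{1/3}\})$ per round. ∎
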